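# Asymptotically Largest Sampling Period for Semi-global Periodic Event-triggered Output Regulation of a Class of Polynomial Multi-agent Systems with Finite Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-global periodic event-triggered (PET) regulators are known to work when the sampling period is small enough. This paper determines how small it must be for a class of uncertain, minimum-phase, polynomial strict feedback followers of relative degree $n\ge2$. The initial states fill a cube of half-width $R$. Once per period, the sensor reads the output exactly and passes one of $Q$ symbols, silence included, to the controller without delay. Suppose that the $j$th nonlinearity is dominated by $a_jx_j^{p_j}$ with $p_j\ge2$, that $p_n$ is odd, and that the first and last of these terms are destabilizing for a worst-case parameter. Then, as $R\to\infty$, the largest period that permits exact regulation is asymptotic to $\ln Q/(\lambda^*R^\alpha)$, where $\alpha=(p_n-1)p_1\cdots p_{n-1}$ and $\lambda^*$ is explicit. The limit binds every triggering rule and controller, even with the state and parameters known at the sensor. It is attained by output feedback with unknown parameters. Without zero dynamics, the design also uses the optimal order of transient transmissions among schemes with comparable periods.

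## I. Introduction

Output regulation asks for a feedback under which an uncertain plant tracks a reference and rejects disturbances, both produced by an exosystem. For nonlinear plants with polynomial steady states, it is solved with an internal model [1]. In the cooperative version, the exosystem is a leader that only some followers can observe.

Periodic event-triggered (PET) control suits digital networks, because the decision to transmit is taken only at the ticks of a clock [2], [3]. Zheng, Shi and Zhang [4] applied it to cooperative regulation of strict feedback followers with asynchronous clocks and output measurements. For each compact set of initial states, their theorem provides some sufficiently small period, whose size they leave open. Related results give sufficient periods for particular controllers [3], [5], [6]. They do not tell whether a tiny period is forced by the plant or caused by the design.

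Necessary conditions come from data-rate theory. The rate needed for a linear plant, or near an equilibrium, is set by the unstable eigenvalues [7]–[9], and long-run bounds involve averaged Jacobians [10]. For large initial sets, sufficient rates are known [11]–[13], and feedforward systems can be stabilized at arbitrarily low rates [14]. Xue and Guo [15] bound the period for scalar plants with an unknown nonlinearity of linear growth. To our knowledge, the optimal dependence on the initial set has not been found for superlinear strict feedback plants.

Finding it raises three difficulties.

1) A necessary condition must cover arbitrarily large and fast inputs. No bound on the transient is available in advance.

2) A matching design cannot afford peaking. Even a constant-factor overshoot can lose the optimal constant.

3) At the limiting period, the fastest mode grows by a factor close to $Q$ between samples. Emulation arguments for continuous-time designs therefore do not apply.

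The contributions are as follows.

- For polynomial minimum-phase followers (Assumptions 1–3), events without payload achieve exponential regulation with a period $cR^{-\alpha}$. The exponent is read from the degrees of the plant, and the long-run event rate is bounded independently of $R$ (Theorem 1).
- Under a leading-term condition (Assumption 4) and a sign and parity condition at a worst-case parameter, the largest period is asymptotic to $\ln Q/(\lambda^*R^\alpha)$ (Theorems 2–4). For cubic nonlinearities and $n=2,3,4$, the exponent is $6,18,54$.
- Under the same conditions, the transient number of events is bounded from below. Real-valued packets cannot improve the order of the period by more than a factor $\ln R$ if the readings have polynomially small errors (Theorem 3).

Section II states the problem. Sections III and IV give the observer and the controller. Section V contains the necessary conditions and the main result, Section VI gives examples, and Section VII concludes. The longer proofs are in the Appendix.

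*Notations.* We set $\operatorname{sgn}0=1$ and $\nabla_hy(t)=(y(t)-y(t-h))/h$. The letter $C$ denotes positive constants that may change from line to line. They are independent of time, the initial data, the period, and the scales $R$ and $\rho$. Outside Theorem 3 and its proof, they are also independent of the uncertain parameter.

## II. Problem Formulation and Preliminaries

### A. Problem formulation

The leader is
$$\dot\nu=A\nu,\qquad y_0=q_0(\nu),\qquad \nu\in\mathbb R^{n_\nu},\quad\|\nu(0)\|\le\bar\nu. \tag{1}$$
Each of the $N$ followers has the form
$$\begin{aligned}\dot z&=f_0(z,x_1,\nu,w),\\ \dot x_j&=f_j(z,x_1,\dots,x_j,\nu,w)+b_j(w)x_{j+1},\quad j=1,\dots,n,\end{aligned}\tag{2}$$
with input $u=x_{n+1}$ and output $y=x_1$. Here $n\ge2$, $z\in\mathbb R^{n_z}$ with $n_z\ge0$, and the unknown constant $w$ lies in a known compact set $\mathbb W$. The followers may differ in their dynamics and clocks. We treat one at a time and omit the agent index.

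A *PET scheme with period $T$ and $Q\ge2$ symbols* works as follows. At each time $kT$, $k\ge0$, the sensor reads $y(kT)$. It then stays silent or sends one of $Q-1$ packets, by a Borel rule based on its readings and its information about the leader. The input on $[kT,(k+1)T)$ is an integrable function determined by the symbols up to time $kT$. As in [16], silence counts as a symbol. The number of packets sent on $[0,t]$ is $K(t)$.

**Problem 1.** Given $R\ge1$, find a PET scheme such that, for all $w\in\mathbb W$, all admissible $\nu(0)$ and all initial states in $\mathbb B_R=[-R,R]^{n_z+n}$:

1) the state and the input are bounded on $[0,\infty)$;

2) the error $e=y-y_0$ tends to zero exponentially.

Let $T^*(R,Q)$ be the supremum of the periods for which Problem 1 is solvable.

### B. Preliminaries

*1) Leader*

**Assumption 1.** The matrix $A$ is skew-symmetric, $q_0$ is a polynomial, and all followers know both. The communication graph has a directed spanning tree rooted at the leader.

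*2) Followers*

Give $z_l$ a positive integer weight $r_{0l}$, give $x_j$ an integer weight $r_j$ for $1\le j\le n+1$, with $r_1=1$, and give $\nu$ weight zero. Write $\deg$ for the weighted degree and put $d_j=r_{j+1}-r_j$.

**Assumption 2.** The functions $f_0,\dots,f_n$ are polynomials in $(z,x,\nu)$ with coefficients continuous in $w$. The $b_j$ are continuous and positive. The weights satisfy
$$1\le d_1\le\dots\le d_n=:\alpha,\qquad \deg f_j\le r_{j+1}\ \ (j\ge1),\qquad \deg f_{0l}\le r_{0l}+d_1. \tag{3}$$

For any polynomial plant, (3) can be met by choosing $r_2,r_3,\dots$ in turn.

**Assumption 3.** There are $\gamma_0,c_0>0$ such that the following hold for $\|\nu\|\le\bar\nu$ and $w\in\mathbb W$.

1) The equation $\frac{\partial\mathbf z}{\partial\nu}A\nu=f_0(\mathbf z,q_0(\nu),\nu,w)$ has a solution $\mathbf z(\nu,w)$, polynomial in $\nu$ with coefficients continuous in $w$.

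2) Some $C^2$ function $V_0(\bar z)\ge\|\bar z\|^2$ with $V_0(0)=0$ satisfies
$$\tfrac{\partial V_0}{\partial\bar z}\big[f_0(\mathbf z+\bar z,q_0,\nu,w)-f_0(\mathbf z,q_0,\nu,w)\big]\le-\gamma_0\|\bar z\|^2 .$$

3) Some $C^1$ function $W(z)\ge1$, lying between two positive multiples of $1+\sum_l|z_l|^{1/r_{0l}}$, satisfies
$$\tfrac{\partial W}{\partial z}f_0(z,x_1,\nu,w)\le-\gamma_0W+c_0(1+|x_1|). \tag{4}$$

If $n_z=0$, the assumption is void and $W\equiv1$.

**Remark 1.** Parts 1) and 2) correspond to assumptions in [4]. Polynomial growth and the input-to-state stability condition (4) are additional. They quantify the behavior of the plant at large amplitude.

The sharp results need one more condition.

**Assumption 4.** There are integers $p_j\ge2$ with $r_{j+1}=p_jr_j$ and
$$f_j=a_j(w)x_j^{p_j}+\tilde f_j,\qquad\deg\tilde f_j<r_{j+1},\qquad j=1,\dots,n. \tag{5}$$
The product $a_1\cdots a_n$ is not identically zero on $\mathbb W$.

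In this case $d_1<\dots<d_n$ and $\alpha=(p_n-1)p_1\cdots p_{n-1}$. Define
$$c_1=1,\qquad c_{j+1}=\frac{|a_j|c_j^{p_j}}{b_j},\qquad\lambda(w)=p_n|a_n|c_n^{p_n-1},\qquad\lambda^*=\max_{\mathbb W}\lambda. \tag{6}$$
We call $w$ *explosive* if

- all $a_j(w)$ are nonzero;
- $p_1$ is even or $a_1(w)>0$;
- $p_n$ is odd and $a_n(w)>0$.

**Remark 2.** If $n_z=0$ and each $f_j$ has ordinary total degree at most $p_j$, then (5) is automatic. If $p_n$ is odd and the uncertainty allows the signs of $a_1$ and $a_n$ to be reversed independently, then $\lambda^*$ is attained at an explosive parameter.

*3) Useful results*

For $l\ge1$ and $y\in C^l$,
$$\nabla_h^ly(t)=\int_0^lB_l(\varsigma)\,y^{(l)}(t-\varsigma h)\,d\varsigma, \tag{7}$$
where the B-spline $B_l$ is a probability density. Hence $|\nabla_h^ly-y^{(l)}|\le lh\sup|y^{(l+1)}|$, with the supremum over $[t-lh,t]$.

Put $\beta_0=1$, $\beta_j=b_1\cdots b_j$ and $b=\beta_n$. Let $0<\underline b\le b\le\bar b$ on $\mathbb W$.

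**Lemma 1.** Let $\dot s=F-b\mu\sigma$ on $[0,t^*)$, where $|F|\le\bar F$ and $\mu=2\bar F/\underline b$. Let $\sigma=0$ on $[0,nh)$ and $\sigma=\sigma_k\in\{\pm1\}$ on $[kh,(k+1)h)$ for $k\ge n$. If $\sigma_k=\operatorname{sgn}s(kh)$ whenever $|s(kh)|>\iota$, then
$$|s(t)|\le\max\{|s(0)|+\bar F(2nh-t),\ \iota+2\bar b\mu h\}. \tag{8}$$

*Proof.* For $t\le nh$ we have $|s(t)|\le|s(0)|+\bar Ft$. Suppose that $t\ge nh$ and $|s(t)|>\iota+2\bar b\mu h$. Since $|\dot s|\le2\bar b\mu$, the value of $s$ at the last step had the same sign and modulus above $\iota$. Thus $d|s|/dt\le-\bar F$, and (8) follows. ∎

## III. PET Distributed Observer

The links between agents need not be fast. Let the followers use arbitrary, possibly different, periods on these links, and let $\bar T$ be the largest. Fix a spanning tree.

A child of the leader computes $\nu(0)=e^{-At}\nu(t)$ from one reading. It interleaves the binary digits of the components, relative to $[-\bar\nu,\bar\nu]$, into one sequence. A follower at depth $l$ forwards digit $k=0,1,\dots$ at its first tick in $[(k+l)\bar T,(k+l+1)\bar T)$, using an event for 1 and silence for 0. Its estimate $\hat\nu(t)$ is $e^{At}$ times the center of the box specified by the digits it holds.

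**Proposition 1.** Under Assumption 1, every follower satisfies
$$\|\hat\nu(t)-\nu(t)\|\le Ce^{-\gamma_\nu t},\qquad\gamma_\nu=\ln2/(n_\nu\bar T). \tag{9}$$

*Proof.* Each digit arrives before it is due to be forwarded. At time $t$, every follower holds at least $t/\bar T-N$ digits, and $e^{At}$ is orthogonal. ∎

Only (9) is used below, so any observer with such an estimate may be substituted.

## IV. PET Output Feedback Controller

The design runs through stages whose lengths are fixed in advance. Each stage acts with a step $h$ that is a multiple of $T$. Time is counted from the start of the current stage.

### A. System transformation

Measure the state by $\mathcal N=\max\{W(z),|x_1|^{1/r_1},\dots,|x_n|^{1/r_n}\}$. A polynomial of degree at most $k$ is bounded by $C\mathcal N^k$.

**Proposition 2.** Under Assumptions 1–3,
$$y^{(j)}=\beta_jx_{j+1}+\phi_j(z,x_1,\dots,x_j,\nu,w),\qquad j=1,\dots,n, \tag{10}$$
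where $\phi_j$ is a polynomial with $\deg\phi_j\le r_{j+1}$. For $j<n$, its derivative $\dot\phi_j$ is a polynomial in $(z,x_1,\dots,x_{j+1},\nu)$ of degree at most $r_{j+1}+d_j$. Replacing each $x_j$ by $y^{(j-1)}$ changes $\mathcal N$ by at most a constant factor. Under Assumption 4, also $\deg(\phi_j-\beta_{j-1}a_jx_j^{p_j})<r_{j+1}$.

*Proof.* See Appendix A.

Given $\rho\ge1$ and $0<\delta\le1$, set
$$\kappa_j=\delta\rho^{d_j},\qquad s_1=y,\qquad s_{j+1}=\dot s_j+\kappa_js_j\qquad(j<n),$$
and normalize by
$$X_j=x_j/\rho^{r_j},\qquad Y_j=y^{(j-1)}/\rho^{r_j},\qquad S_j=s_j/\rho^{r_j}.$$
The coefficient of $y^{(l-1)}$ in $s_j$ is an elementary symmetric function of $\kappa_1,\dots,\kappa_{j-1}$. Its largest term is $\kappa_l\cdots\kappa_{j-1}=\delta^{j-l}\rho^{r_j-r_l}$. Therefore
$$S_j=Y_j+\sum_{l<j}\delta^{j-l}m_{jl}Y_l,\qquad0\le m_{jl}\le2^n, \tag{11}$$
$$\dot S_j=\kappa_j(S_{j+1}/\delta-S_j),\qquad j<n. \tag{12}$$
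The sensor estimates $s_n$ from $n$ readings by
$$\hat s=(\nabla_h+\kappa_1)\cdots(\nabla_h+\kappa_{n-1})\,y. \tag{13}$$

### B. Binary controller

The first design is a relay driven by finite differences, a device familiar from sliding-mode control [17]. The sensor sends an empty packet whenever the relay must change sign, so $Q=2$ suffices.

A *contraction stage* at scale $\rho$ takes $\delta=1$. It applies $u=0$ for $n$ steps and then
$$u=-\mu_0\rho^{r_{n+1}}\operatorname{sgn}\hat s(kh),\qquad t\in[kh,(k+1)h). \tag{14}$$

**Lemma 2.** Under Assumptions 1–3, there are $\mu_0,h_0,\tau_0>0$ and $\rho_0\ge1$ with the following property. If $\rho\ge\rho_0$, $\mathcal N(0)\le\rho$ and $h\le h_0\rho^{-\alpha}$, then $\mathcal N\le C\rho$ for all $t$, and $\mathcal N\le\rho/2$ for $t\ge\tau_0$. If $n_z=0$, the latter holds for $t\ge\tau_0\rho^{-d_1}$.

The final *regulation stage* adds an internal model. Let $\bar z=z-\mathbf z$ and $\xi=(e,\dots,e^{(n-1)})$. By (10),
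$$e^{(n)}=\Phi(\bar z,\xi,\nu,w)+bu$$
with $\Phi$ polynomial. Hence $\mathbf u=-\Phi(0,0,\nu,w)/b$ is polynomial in $\nu$. For such an input there are a Hurwitz matrix $M$, a column $G$ and a row $\Psi$, all independent of $w$, and a continuous function $\theta(\nu,w)$ such that
$$\dot\theta=M\theta+G\mathbf u,\qquad\mathbf u=\Psi\theta \tag{15}$$
along (1); see [1, Ch. 6] or [4, Sec. II-B]. The controller is
$$u=\Psi\eta-\mu_1e^{-\gamma t}\sigma,\qquad\dot\eta=M\eta+Gu,\qquad\eta(0)=0. \tag{16}$$
Here $\sigma=0$ for $n$ steps. On step $k\ge n$,
$$\sigma=\operatorname{sgn}\big[(\nabla_h+1)^{n-1}\hat e_k\big](kh),\qquad\hat e_k(t)=y(t)-q_0\big(e^{A(t-kh)}\hat\nu(kh)\big).$$

**Lemma 3.** Under Assumptions 1–3, there are $\mu_1,\gamma,h_1>0$ such that, if $\mathcal N(0)\le\rho_0$ and $h\le h_1$, then $z,x,\eta,u$ are bounded and $|e(t)|\le Ce^{-\gamma t}$.

Put $\alpha'=\alpha-d_1$ if $n_z=0$ and $\alpha>d_1$, and $\alpha'=\alpha$ otherwise.

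**Theorem 1.** Under Assumptions 1–3, there is $c>0$ such that Problem 1 is solvable with $Q=2$ for every $R\ge1$ and every $T\le cR^{-\alpha}$. The scheme satisfies
$$K(t)\le C(R^{\alpha'}+t). \tag{17}$$

*Proof.* Lemmas 2 and 3 and the theorem are proved in Appendix B.

### C. Controller for the limiting period

To reach the best constant, we put a *capture stage* in front of the binary controller. It rests on a code for the scalar system
$$\zeta'=\ell(\tau)\zeta+g\,(v-v^*(\tau))+\iota(\tau),\qquad\hat\zeta_k=\int_0^{n-1}B_{n-1}(\varsigma)\zeta(k-\varsigma)\,d\varsigma+\iota_k . \tag{18}$$
Time $\tau$ is measured in steps, $v$ is the input, $\hat\zeta_k$ are the readings, and $\iota,\iota_k$ are errors. The functions $\ell,v^*$ and the constant $g$ are unknown, with $|\ell|\le\bar\ell<\ln Q$ and $0<\underline g\le g\le\bar g$.

Choose $\chi>1$ and $\vartheta>0$ with $e^{\bar\ell}\chi+2\vartheta\le Q$, and put $Z=Q^2\bar g+1$. Both ends of the channel store a bias $V$, initially zero. Time is divided into frames of $2n+m+3$ steps. Within a frame, the sensor uses the frozen model
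$$\zeta'=\ell\zeta+g(D+v-V),\qquad\zeta(0)=\zeta_0, \tag{19}$$
whose parameter $\pi=(\ell,g,D,\zeta_0)$ lies in
$$\mathcal K=[-\bar\ell,\bar\ell]\times[\underline g,\bar g]\times[-2\vartheta,2\vartheta]\times[-Z,Z].$$
Each frame has three parts.

1) *Test.* The controller applies $v=V$ for $n+1$ steps and $v=V+1$ for $n+1$ steps. The sensor picks a least-squares fit $\hat\pi\in\mathcal K$ to the readings at $k=n-1,\dots,2n+2$.

2) *Correction.* For $i=1,\dots,m$, the sensor sends $\sigma\in\{1-Q,3-Q,\dots,Q-1\}$, and the controller applies $v=V+\chi^{m-i}\sigma$ for one step. The symbol minimizes the modulus of the fitted model's state at the end of that step.

3) *Bias update.* The sensor sends $\operatorname{sgn}\hat D$. The controller applies $v=V$ for one step, after which $V$ becomes $V-\vartheta\operatorname{sgn}\hat D$.

The correction is a shrinking quantizer of the kind used in [7], [8]. The other two parts remove the need for a known model and take a number of steps independent of $m$.

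**Lemma 4.** There are $m,\bar\zeta,\iota_0>0$, depending only on $n,Q,\bar\ell,\underline g,\bar g,\chi,\vartheta$, with the following property. If $|\zeta(0)|,|v^*(0)|\le\iota_0$, and if $|\iota|,|\iota_k|,|\ell'|,|v^{*\prime}|\le\iota_0$ on $[0,\tau^*)$, then $|\zeta|\le\bar\zeta$ on $[0,\tau^*)$.

*Proof.* See Appendix C.

The capture stage takes $\rho=R$, small constants $\delta$ and $\mu$, and $\kappa_n=R^{\alpha-1/2}$. It applies $u=0$ for $n$ steps, resets the time to zero, and stores $\hat S=\hat s(0)/R^{r_n}$ at the sensor. It then runs the above code with
$$\zeta=\frac{S_n-\hat Se^{-\kappa_nt}}{\mu},\qquad\hat\zeta_k=\frac{\hat s(kh)/R^{r_n}-\hat Se^{-\kappa_nkh}}{\mu},\qquad u=\mu R^{r_{n+1}}v. \tag{20}$$

**Theorem 2.** Let Assumptions 1–4 hold, and fix $Q\ge2$ and $\varepsilon\in(0,1)$. For all sufficiently large $R$, Problem 1 is solvable for every
$$T\le(1-\varepsilon)\frac{\ln Q}{\lambda^*R^\alpha}. \tag{21}$$
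The bound (17) holds with $C$ depending on $Q$ and $\varepsilon$.

*Proof.* See Appendix D.

## V. Necessary Conditions and the Main Result

In the next theorem, both ends may know $w$ and $\nu(\cdot)$. In parts 1) and 2), the symbols may be any Borel functions of the initial state. Only boundedness is required.

**Theorem 3.** Let Assumptions 1–4 hold. Fix $\nu(0)$ and an explosive $w$, and put $\omega=p_1|a_1|R^{p_1-1}$. For all sufficiently large $R$, the following hold for every scheme under which each solution starting in $\mathbb B_R$ is bounded on $[0,\infty)$.

1) If the scheme has $Q$ symbols, then
$$(1/T+\omega)\ln Q\ge(1-C/R)\,\lambda(w)R^\alpha. \tag{22}$$

2) Suppose in addition that $T\ge cR^{-\alpha}$ for a fixed $c>0$, and that $K(t)\le K_0+K_1t$ for all $t$ and all these solutions. Then $K_0R^{p_1-1}+K_1\ge c'R^\alpha$, where $c'>0$ depends only on $c$, $Q$ and the plant.

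3) Suppose instead that the controller receives every real number $y(kT)+\iota_k$. If boundedness holds for all errors $|\iota_k|\le R^{-a}$, with $a\ge0$ fixed, then $T\le CR^{-\alpha}\ln R$.

*Proof.* See Appendix E.

**Theorem 4.** Let Assumptions 1–4 hold and fix $Q\ge2$. If $\lambda^*$ is attained at an explosive parameter, then
$$\lim_{R\to\infty}R^\alpha\,T^*(R,Q)=\frac{\ln Q}{\lambda^*}. \tag{23}$$
If $\mathbb W$ merely contains an explosive parameter, then $R^\alpha T^*(R,Q)$ lies between two positive constants for large $R$.

*Proof.* Theorem 2 gives $\liminf R^\alpha T^*\ge\ln Q/\lambda^*$. Since $\alpha\ge2p_1$, we have $\omega=o(R^\alpha)$. Thus (22) gives $\limsup R^\alpha T^*\le\ln Q/\lambda(w)$ for every explosive $w$. ∎

**Remark 3.** Consider the leading part $\dot x_j=a_jx_j^{p_j}+b_jx_{j+1}$ at an explosive parameter. Its forced equilibrium with $|y|=R$ has $|x_j|=c_jR^{r_j}$, and for large $R$ the dominant eigenvalue there is $\lambda(w)R^\alpha$. So (23) is the linear data-rate formula evaluated at a point far outside $\mathbb B_R$. The proof shows that no input can avoid this instability on average.

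**Remark 4.** If $n_z=0$, then $\alpha'=\alpha-p_1+1$. By part 2), the exponent in (17) cannot be lowered at periods of order $R^{-\alpha}$. Transmitting at every tick would use on the order of $R^\alpha t$ packets.

Part 3) covers triggers that send raw output samples, such as that of [4], whenever they tolerate such errors. Some limit on precision is essential. With $w$ known, one real packet containing the exact initial state would allow open-loop regulation.

## VI. Examples

First, let $n_z=0$, $b_j=1$ and $f_j=a_jx_j^3+\tilde f_j$, with independent unknown $a_j\in[-1,1]$. The term $\tilde f_j$ may contain any other monomials in $(x_1,\dots,x_j,\nu)$ of total degree at most three, with bounded unknown coefficients. Then $\lambda^*=3$ is attained at the explosive choice $a_j=1$. Theorems 2–4 give the following.

| $n$ | Leading term of $T^*(R,Q)$ | Order of the transient event count |
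|---|---|---|
| 2 | $\ln Q/(3R^{6})$ | $R^{4}$ |
| 3 | $\ln Q/(3R^{18})$ | $R^{16}$ |
| 4 | $\ln Q/(3R^{54})$ | $R^{52}$ |

The Lipschitz constant of the plant on $\mathbb B_R$ is only of order $R^2$. If $\tilde f_j=0$ and $y_0=0$, all eigenvalues at the target are zero. Neither quantity predicts the required period.

Second, consider the Lorenz follower of [4]:
$$\begin{aligned}\dot z_1&=-10z_1+10x_1,&\dot x_1&=g_4z_1+g_5x_1-z_1z_2+x_2,\\ \dot z_2&=-\tfrac83z_2+z_1x_1,&\dot x_2&=g_6z_1+g_7z_2x_1+u,\end{aligned}$$
with $q_0$ linear and bounded unknown $g_4,\dots,g_7$. Condition (3) holds with weights $(1,2)$ for $z$ and $(r_1,r_2,r_3)=(1,3,5)$. The steady state $\mathbf z$ has degree at most two in $\nu$, and $V_0=k\bar z_1^2+\bar z_2^2$ works for large $k$. The function $W=(1+z_1^4+z_2^2)^{1/4}$ satisfies
$$\tfrac{d}{dt}W^4\le-\tfrac{16}3(W^4-1)+42W^3|x_1|,$$
which gives (4). By Theorem 1, a period $cR^{-2}$ and empty packets suffice. Assumption 4 fails here, and optimality is not claimed.

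## VII. Conclusions

For polynomial minimum-phase followers with dominant terms (5) and an explosive worst-case parameter, the largest PET period with $Q$ symbols is asymptotic to $\ln Q/(\lambda^*R^\alpha)$. In this class, very small periods are forced by the plant. Output feedback and ignorance of the parameter cost nothing to leading order, relative to the worst known parameter. The optimal period remains open for even $p_n$ and for stabilizing leading terms. The designs have not been analyzed under delays or sensor noise.

## Appendix

### A. Proof of Proposition 2

Equation (10) holds with $\phi_1=f_1$ and $\phi_{j+1}=\beta_jf_{j+1}+\dot\phi_j$. By (3), differentiating a polynomial in $(z,x_1,\dots,x_j,\nu)$ raises its degree by at most $d_j$. Hence, by induction,
$$\deg\dot\phi_j\le r_{j+1}+d_j\le r_{j+2}.$$
The last inequality is strict under Assumption 4. This proves the statements on degrees.

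Next, $|\phi_j|\le C\max\{W,|x_l|^{1/r_l}:l\le j\}^{r_{j+1}}$. Applying (10) in both directions, successively for $j=1,\dots,n-1$, proves the statement on $\mathcal N$. ∎

### B. Proof of Lemmas 2 and 3 and Theorem 1

*Step 1) Contraction stage.* By Proposition 2 and (11), $|S_j(0)|\le C_1$. Consider the maximal interval on which the solution exists and $|S_n|<C_1+1$. There (12) gives $|S_j|\le C_1+1$ for all $j$. By (11), (4) and Proposition 2, $\mathcal N\le C\rho$. We have $\dot s_n=F+bu$ with
$$F=\phi_n+\sum_{l<n}m_{nl}\rho^{r_n-r_l}y^{(l)},\qquad|F|\le C_2\rho^{r_{n+1}}.$$
The constant $C_2$ does not depend on $\mu_0$ or $h_0$. Set $\mu_0=2C_2/\underline b$.

Now $|y^{(n)}|\le C\rho^{r_{n+1}}$, so (7) gives $|\hat s-s_n|\le Ch\rho^{r_n+\alpha}\le Ch_0\rho^{r_n}$. Lemma 1 yields
$$|S_n(t)|\le\max\{C_1+Ch_0-C_2\rho^\alpha t,\ Ch_0\}.$$
For small $h_0$, the maximal interval is therefore $[0,\infty)$.

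Since $\kappa_j\ge\rho^{d_1}$, (12) gives $|S_j|\le Ch_0$ for all $j$ after a time $\tau_1\rho^{-d_1}$, where $\tau_1$ depends on $h_0$ but not on $\rho$. After a further time $\gamma_0^{-1}\ln(1/h_0)$, (4) gives $W\le C(1+h_0\rho)$. This extra time is unnecessary if $n_z=0$. From then on,
$$\mathcal N\le C(1+h_0^{1/r_n}\rho),$$
with $C$ independent of $h_0$. Taking $h_0$ small and $\rho_0$ large proves Lemma 2.

*Step 2) Regulation stage.* Let $s=(d/dt+1)^{n-1}e$. Then $\dot s=\psi+b(u-\mathbf u)$, where the polynomial $\psi(\bar z,\xi,\nu,w)$ vanishes at $(\bar z,\xi)=0$. For $\tilde\eta=\eta-\theta-Gs/b$, equations (15) and (16) give
$$\dot{\tilde\eta}=M\tilde\eta+(MGs-G\psi)/b,\qquad\dot s=\psi+b\Psi\tilde\eta+\Psi Gs-b\mu_1e^{-\gamma t}\sigma. \tag{24}$$
The derivatives of $\hat e_k-e$ of orders $0,\dots,n-1$ are bounded by $C\|\hat\nu(kh)-\nu(kh)\|$. By (7) and (9), there is a constant $C_3\ge|s(0)|$, independent of $h$, such that
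$$\big|(\nabla_h+1)^{n-1}(\hat e_k-e)(kh)\big|\le C_3e^{-\gamma_\nu kh}.$$

Take $\gamma\le1/2$, and consider the maximal interval on which the solution exists and $|e^{\gamma t}s|<C_3+1$. There $\|\xi\|\le Ce^{-\gamma t}$. By (4), $z$ stays in a compact set independent of $\gamma$, $\mu_1$ and $h$. On this set $V_0\le C\|\bar z\|^2$ and $\|\partial V_0/\partial\bar z\|\le C\|\bar z\|$. Hence
$$\dot V_0\le-\gamma_1V_0+C|e(t)|^2$$
for some $\gamma_1>0$ independent of $\gamma$, $\mu_1$ and $h$.

Fix $\gamma<\min\{1/2,\gamma_1/2,\gamma_\nu\}$ such that $M+\gamma I$ is Hurwitz. Then $\|\bar z\|+\|\tilde\eta\|\le Ce^{-\gamma t}$. By (24), the derivative of $e^{\gamma t}s$ is $F-b\mu_1\sigma$, where $|F|\le\bar F$ and $\bar F$ is independent of $\mu_1$ and $h$. Set $\mu_1=2\bar F/\underline b$.

It follows that $|e^{(n)}|\le Ce^{-\gamma t}$. For $h\le1$, the quantity whose sign defines $\sigma$ thus differs from $s(kh)$ by at most $(C_3+Ch)e^{-\gamma kh}$. Lemma 1 gives $|e^{\gamma t}s|\le C_3+Ch$. For small $h_1$, the maximal interval is $[0,\infty)$, which proves Lemma 3.

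*Step 3) Concatenation.* Suppose that
$$\mathcal N(0)\le\rho_1,\qquad T\le\min\{h_0\rho_1^{-\alpha},h_1\}. \tag{25}$$
Run contraction stages at the scales $\rho_1,\rho_1/2,\dots$ until the scale falls below $\rho_0$. Then run the regulation stage. In each stage, let $h$ be the largest multiple of $T$ allowed by the relevant lemma. It is at least half of the allowed value.

The stage at scale $\rho$ needs at most $1+2\tau_0\rho^{\alpha'}/h_0$ steps. These numbers sum to at most $C\rho_1^{\alpha'}$. The regulation stage has at most $1+2t/h_1$ steps in time $t$. Since $\mathcal N\le CR$ on $\mathbb B_R$, Theorem 1 follows. ∎

### C. Proof of Lemma 4

*Step 1) The error-free test readings determine $\pi$.* In (19), $\zeta'$ equals $A_-e^{\ell(\tau-n-1)}$ on the first half of the test and $A_+e^{\ell(\tau-n-1)}$ on the second, with $A_+-A_-=g>0$. The readings at $n-1,n,n+1$ involve only the first half. Those at $2n,2n+1,2n+2$ involve only the second.

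In each triple, the two successive differences are $A_\pm\varphi_\pm(\ell)$ and $A_\pm e^\ell\varphi_\pm(\ell)$, where $\varphi_\pm$ are known positive functions. At least one of $A_\pm$ is nonzero, so a ratio determines $\ell$. The differences then determine $A_\pm$, and hence $g$ and $\zeta'$. One reading gives $\zeta_0$, and $\zeta'(0)=\ell\zeta_0+gD$ gives $D$.

Thus the continuous map from $\pi$ to the readings is injective. Since $\mathcal K$ is compact, its inverse is uniformly continuous.

*Step 2) The fitted model ends the frame with $|\zeta|\le Z-1$.* We omit the hats. At the end of the test, $|\zeta|\le Z_1$, with $Z_1$ independent of $m$. Put
$$\tilde g=g\int_0^1e^{\ell\tau}d\tau\in[\underline g/Q,\ Q\bar g],$$
and choose $m$ with $\chi^m\ge QZ_1/\underline g$. One step maps $\tilde\zeta=\zeta/\tilde g$ to $e^\ell\tilde\zeta+D+v-V$.

Suppose that $|\tilde\zeta|\le\chi^{m-i+1}$ before correction $i$, which is true for $i=1$. Then
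$$|e^\ell\tilde\zeta+D|\le(e^{\bar\ell}\chi+2\vartheta)\chi^{m-i}\le Q\chi^{m-i}.$$
Every point of $[-Q,Q]$ is within distance one of a symbol. Hence $|\tilde\zeta|\le\chi^{m-i}$ after the correction. At the end of the frame, $|\tilde\zeta|\le e^{\bar\ell}+2\vartheta\le Q$, so $|\zeta|\le Q^2\bar g=Z-1$.

*Step 3) Induction over frames.* Let $\pi$ be the true value of $(\ell,g,V-v^*,\zeta)$ at the start of a frame, and suppose that $\pi\in\mathcal K$. This holds in the first frame for small $\iota_0\le1$.

Whatever symbols are sent, $|v-V|\le Q\chi^m$. Gronwall's inequality then gives a bound $|\zeta|\le\bar\zeta$ on the frame, independent of $\iota_0$. It also shows that $\zeta$ is within $C\iota_0$ of the solution of (19) with parameter $\pi$ and the same input.

The error-free readings of $\pi$ and $\hat\pi$ therefore differ by at most $C\iota_0$. By Step 1, $\hat\pi-\pi\to0$ uniformly as $\iota_0\to0$. For small $\iota_0$, the true state ends the frame within distance one of the fitted state, so $|\zeta|\le Z$. The new value of $|V-v^*|$ is at most
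$$|\hat D-\vartheta\operatorname{sgn}\hat D|+|\hat D-D|+(2n+m+3)\iota_0\le2\vartheta,$$
because the first term is at most $\vartheta$. The next frame thus starts in $\mathcal K$. ∎

### D. Proof of Theorem 2

Put $H^*=(1-\varepsilon)\ln Q/\lambda^*$. Let $h$ be the largest multiple of $T$ with $H:=hR^\alpha\le H^*$, so that $H\ge H^*/2$. Apply Lemma 4 with
$$\bar\ell=(1-\varepsilon/2)\ln Q,\qquad\underline g=\underline bH^*/2,\qquad\bar g=\bar bH^*.$$
We choose $\delta$ first, then $\mu\le\delta^n/(\bar\zeta+1)$, and finally $R$. The constants in $C$ and $O(\cdot)$ do not depend on $\delta$ or $\mu$. The symbol $o(1)$ refers to $R\to\infty$ with $\delta,\mu$ fixed, uniformly in all other data.

Whenever $\mathcal N\le CR$, Proposition 2 gives
$$Y_{j+1}=\beta_{j-1}\big(b_jX_{j+1}+a_jX_j^{p_j}\big)+O(1/R),\qquad j=1,\dots,n. \tag{26}$$

*Step 1) The first $n$ steps.* Initially $|X_1|\le1$ and $|X_j|\le1/R$ for $2\le j\le n$. While $u=0$ and $\mathcal N\le CR$,
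$$\dot W\le CR,\qquad|\dot X_j|\le CR^{d_j}\ \ (j<n),\qquad|\dot X_n|\le CR^\alpha(|X_n|+1/R).$$
These steps last a time $O(R^{-\alpha})$. By Gronwall's inequality, the bound on $\mathcal N$ persists, $|X_1|\le1+o(1)$, and $X_j=o(1)$ for $j\ge2$. By (26),
$$Y_2=a_1Y_1^{p_1}+o(1),\qquad Y_j=o(1)\quad(3\le j\le n+1). \tag{27}$$
Since $\dot Y_l=R^{d_l}Y_{l+1}$, formula (7) gives $\hat S=S_n(0)+o(1)$ after the time reset. Thus $\zeta(0)=o(1)$.

*Step 2) Absence of overshoot.* Work on the maximal interval where the solution exists and $|\zeta|<\bar\zeta+1$. We claim that
$$|S_j(t)-S_j(0)e^{-\kappa_jt}|\le\delta^j+o(1),\qquad j=1,\dots,n.$$
For $j=n$, this follows from (20). Suppose it holds for $j+1$, and apply variation of constants to (12). The term $S_{j+1}(0)e^{-\kappa_{j+1}t}$ contributes at most $C\kappa_j/(\delta\kappa_{j+1})=o(1)$. The remainder contributes at most $\delta^j+o(1)$. This proves the claim.

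By (11), for large $R$,
$$Y_j(t)=Y_j(0)e^{-\kappa_jt}+O(\delta),\qquad j=1,\dots,n. \tag{28}$$
Then (4) and Proposition 2 give $\mathcal N\le CR$. Equations (26)–(28) yield
$$b_1X_2=a_1Y_1(0)^{p_1}\big(e^{-\kappa_2t}-e^{-p_1\kappa_1t}\big)+O(\delta),$$
$$b_jX_{j+1}=-a_jX_j^{p_j}+O(\delta),\qquad2\le j<n.$$
The difference of the two exponentials has modulus at most one. Hence $|X_j|\le c_j+C\delta$ for every $j\le n$.

*Step 3) Reduction to (18).* By (10) and (11), $S_n=\beta_{n-1}X_n+P$ with
$$P=R^{-r_n}\phi_{n-1}+\sum_{l<n}\delta^{n-l}m_{nl}Y_l,\qquad|\dot P|\le CR^{d_{n-1}}\le CR^{\alpha-1}.$$
Put $\Xi=(\hat Se^{-\kappa_nt}-P)/\beta_{n-1}$, so that $X_n=\Xi+\mu\zeta/\beta_{n-1}$. In the time $\tau=t/h$,
$$|\Xi|\le c_n+C\delta,\qquad\Xi(0)=o(1),\qquad\Xi'=O(R^{-1/2}).$$
The last equation of (2) reads $X_n'=H(a_nX_n^{p_n}+b_n\mu v)+O(1/R)$. Expanding about $\Xi$ gives (18) with
$$\ell=Hp_na_n\Xi^{p_n-1},\qquad g=Hb,\qquad v^*=-\frac{a_n\Xi^{p_n}}{b_n\mu},\qquad|\iota|\le C\mu(\bar\zeta+1)^2+o(1).$$
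For small $\delta$, we have $|\ell|\le H^*(\lambda^*+C\delta)\le\bar\ell$. The quantities $\ell'$, $v^{*\prime}$ and $v^*(0)$ are $o(1)$.

By (7), the highest difference in $\hat s/R^{r_n}$ is exactly the $B_{n-1}$-average of $Y_n$. The functions $Y_l$ with $l<n$, and $e^{-\kappa_nt}$, vary by $o(1)$ over $n$ steps. Hence $\iota_k=o(1)$.

For small $\mu$ and large $R$, Lemma 4 gives $|\zeta|\le\bar\zeta$. Since the state is bounded, the maximal interval covers the whole stage.

*Step 4) Handover.* Run the stage for a time $\kappa_1^{-1}\ln(1/\delta)$, plus $\gamma_0^{-1}\ln(1/\delta)$ if $n_z>0$, rounded up to a whole step. For fixed $\delta$, the number of steps is at most a constant times $R^{\alpha'}$.

By (28), (4) and Proposition 2, the stage ends with $\mathcal N\le\rho_1:=C_4\delta^{1/r_n}R$ for large $R$. Require of $\delta$ also that $H^*\le h_0(C_4\delta^{1/r_n})^{-\alpha}$. Then (25) holds for large $R$, and Step 3 of Appendix B completes the proof. ∎

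### E. Proof of Theorem 3

The volume argument in Step 1 is classical [8], [10]. Here it is discounted on the time scale of finite escape and combined with moment inequalities that hold for every input.

If $p_1$ is even and $a_1<0$, replace $(x,u)$ by $(-x,-u)$. This preserves $a_n$, all $|a_j|$, and (4). We may therefore assume $a_1>0$.

Write $\langle\varphi\rangle=\int_0^\infty\omega e^{-\omega t}\varphi(t)\,dt$, an average with respect to a probability measure. For Lipschitz $\varphi$,
$$\langle\dot\varphi\rangle=\omega\big(\langle\varphi\rangle-\varphi(0)\big). \tag{29}$$
Let $X_j=x_j/R^{r_j}$ and $k_j=\alpha/r_j$. Then $k_n=p_n-1\ge2$ is even, and $k_j=p_jk_{j+1}$. Along a bounded solution, define the finite quantities
$$I_0=\langle(W/R)^\alpha\rangle,\qquad I_j=\langle|X_j|^{k_j}\rangle,\qquad E=\langle\mathcal M^\alpha\rangle,\quad\text{where }\mathcal M=\max\{1,\mathcal N/R\}.$$
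We have $1\le E\le1+\sum_{j=0}^nI_j$. A polynomial $f$ in $(z,x_1,\dots,x_n,\nu)$ of degree at most $k\le\alpha$ satisfies $\langle|f|\rangle\le CR^kE$.

*Step 1) Volume.* The word of symbols sent up to time $t$ determines $u$ on $[0,t]$. For each $t$, assign lengths $L\ge0$ to the possible words so that $\sum e^{-L}\le1$. Let $L(t)$ be the length of the actual word.

Let $\mathcal C\subset\mathbb B_R$ be the unit cube with $x_1\in[R-1,R]$ and all other coordinates in $[0,1]$. Let $\varpi$ be the product of standard Cauchy densities on the state space. Let $J(t)$ be the integral over $[0,t]$ of the divergence of the vector field (2) along the solution.

For a fixed word, the map from the initial state to the state at time $t$ is injective and has Jacobian determinant $e^{J(t)}$. Changing variables word by word gives
$$\int_{\mathcal C}e^{J(t)-L(t)}\,\varpi\big(z(t),x(t)\big)\,dz(0)\,dx(0)\le1.$$
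After averaging in $t$, some initial state in $\mathcal C$ satisfies $\langle e^{J-L}\varpi\rangle\le1$. Fix this state. Jensen's inequality gives
$$\langle J\rangle\le\langle L\rangle+\langle\ln(1/\varpi)\rangle\le\langle L\rangle+CE\ln R.$$
By (3) and (5), the divergence is $p_na_nx_n^{k_n}$ plus a polynomial of degree at most $\alpha-1$. Also $\omega\ln R\le CR^{\alpha-1}$. Applying (29) to $J$, we obtain
$$\omega\langle L\rangle\ge R^\alpha\big(p_na_nI_n-CE/R\big). \tag{30}$$

*Step 2) Preventing escape forces $x_2$ to be large.* The positive part $y_+=\max\{y,0\}$ satisfies, almost everywhere,
$$\dot y_+\ge a_1y_+^{p_1}-|\tilde f_1|-b_1|x_2|.$$
By convexity and the choice of $\omega$,
$$a_1y_+^{p_1}\ge a_1R^{p_1}+\omega(y_+-R).$$
Average these inequalities and use (29). The terms $\omega\langle y_+\rangle$ cancel, leaving
$$b_1\langle|x_2|\rangle\ge a_1R^{p_1}-\omega(R-y(0))-CR^{p_1-1}E.$$
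Thus $\langle|X_2|\rangle\ge c_2-CE/R$. The tangent inequality for $s\mapsto s^{k_2}$ at $c_2$ gives
$$I_2\ge c_2^{k_2}-CE/R. \tag{31}$$

*Step 3) Propagation along the chain.* For $j<n$,
$$R^{-d_j}\dot X_j=a_jX_j^{p_j}+b_jX_{j+1}+O(\mathcal M^{r_{j+1}}/R).$$
Multiply by $|X_j|^{k_j-p_j}\operatorname{sgn}(a_jX_j^{p_j})$, whose modulus is at most $\mathcal M^{\alpha-r_{j+1}}$, and average. The left side becomes $R^{-d_j}$ times the averaged derivative of a function bounded by $|X_j|^{k_j-p_j+1}$. Using (29) and $|X_j(0)|\le1$,
$$I_j\le\frac{b_j}{|a_j|}\big\langle|X_{j+1}||X_j|^{k_j-p_j}\big\rangle+C\omega R^{-d_j}\big(1+\langle|X_j|^{k_j-p_j+1}\rangle\big)+\frac{CE}R.$$
By Young's inequality, the first term on the right is at most
$$\frac1{k_{j+1}}\Big(\frac{b_j}{|a_j|}\Big)^{k_{j+1}}I_{j+1}+\Big(1-\frac1{k_{j+1}}\Big)I_j.$$
For $j\ge2$, we have $\omega R^{-d_j}\le C/R$, so the second term is at most $CE/R$. For $j=1$, the factor $\omega R^{-d_1}$ is constant and $k_1-p_1+1<k_1$. The second term is then at most $C+I_1/(2k_2)$. Consequently,
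$$I_1\le C(1+I_2+E/R),\qquad I_j\le\Big(\frac{b_j}{|a_j|}\Big)^{k_{j+1}}I_{j+1}+\frac{CE}R\quad(2\le j<n). \tag{32}$$

Applying (29) and (4) to $(W/R)^\alpha$ gives $I_0\le C+CE/\omega\le C+CE/R$. Together with (32), this yields $E\le C(1+I_n)+CE/R$. Hence $E\le C(1+I_n)$ for large $R$.

On the other hand, (31), (32) and (6) give $I_n\ge c_n^{k_n}-CE/R$. Combining these two bounds with (30), we conclude that
$$I_n\ge(1-C/R)c_n^{k_n},\qquad E\le CI_n,\qquad\omega\langle L\rangle\ge(1-C/R)\,p_na_nI_nR^\alpha. \tag{33}$$
In particular, $\omega\langle L\rangle\ge(1-C/R)\lambda(w)R^\alpha$. None of the constants depends on the scheme.

*Step 4) Choice of the lengths.* Let $n_t=\lfloor t/T\rfloor+1$. Then $\omega\langle n_t\rangle\le1/T+\omega$.

For part 1), take $L=n_t\ln Q$. This gives (22).

For part 2), take $\vartheta\in(0,1)$ and
$$L=K(t)\ln(1/\vartheta)+n_t\ln\big(1+(Q-1)\vartheta\big).$$
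The binomial theorem gives $\sum e^{-L}=1$. For large $R$, (33) implies
$$\tfrac12\lambda(w)R^\alpha\le(\omega K_0+K_1)\ln(1/\vartheta)+Q\vartheta(1/T+\omega).$$
Since $1/T+\omega\le(1/c+p_1a_1)R^\alpha$, a small constant $\vartheta$ makes the last term at most $\lambda(w)R^\alpha/4$. This proves part 2).

For part 3), choose the errors so that the controller receives $R^{-a}m_k$, where $m_k=\lfloor R^ay(kT)\rfloor$. The words now form a countable set. Since $\sum_{m\in\mathbb Z}(1+m^2)^{-1}<4$, we may take
$$L=\sum_{kT\le t}\ln\big(4(1+m_k^2)\big).$$
Let $\Theta(t)=1+R^{-1}\int_0^t|\dot y|$. Then $|y(kT)|\le R\,\Theta(t)$ for $kT\le t$, and so
$$L\le Cn_t(\ln R+\ln\Theta)\le Cn_t\big(\ln R+\sqrt\Theta\big).$$
Since $\deg\dot y\le p_1$, (29) gives $\langle\Theta\rangle=1+\langle|\dot y|\rangle/(R\omega)\le CE$. By the Cauchy–Schwarz inequality,
$$\omega\langle L\rangle\le C(1/T+\omega)E\ln R.$$
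With (33), this yields $R^\alpha\le C(1/T+\omega)\ln R$. Since $\omega\ln R=o(R^\alpha)$, part 3) follows. ∎
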